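\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EW}{\mathrm{EW}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}

\title{\textbf{The Sum of Logistic Regression Equivalent Weights: Bias, Breakdown and a Sharp Odds-Ratio Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Logistic regression equivalent weights are the derivatives of a poststratified estimate with respect to the responses. Before they are used as survey weights, they are divided by their sum. We ask whether that sum is positive, and what the resulting weighted mean estimates. Even under a correct model, the weighted mean is generically inconsistent for the population prevalence unless the model is saturated, and the sum can be zero or negative. Our main result concerns poststratification on many independent categorical variables with small individual effects. We find the limiting weights explicitly. We prove that their sum is positive, and their weighted mean lies in $(0,1)$, whenever the population and sample odds of the outcome differ by a factor of at most $e$. This holds at every prevalence and signal strength, and $e$ cannot be increased. For a rare outcome with odds ratio $\Omega$, the mean weight is $\Omega(1-\log\Omega)$. Beyond the threshold, adding false positives at random lowers the logistic poststratified estimate itself. For an arbitrary table, we determine exactly how unrepresentative a sample must be before the weights can sum to zero.
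\end{abstract}

\section{Introduction}

Equivalent weights allow a model-based survey estimate to be examined with the tools of survey weighting. For linear regression with an intercept they reproduce the estimate exactly and add up to the sample size (Gelman, 2007). Individual weights may be negative, but their total causes no difficulty.

This linear theory has been developed in survey calibration and in causal inference (Deville and S\"arndal, 1992; Chattopadhyay and Zubizarreta, 2023). Knaus (2024) classifies treatment effect estimators by the sums of their outcome weights, in a framework that requires smoothers and excludes logistic outcome models. Firth and Bennett (1998) explain when a generalized linear model yields a design-consistent estimate.

Two recent papers define weights for logistic poststratification by differentiation. Giordano et al.\ (2026) use them as slopes in an affine approximation, and point out that the weighted sum of the responses cannot be expected to reproduce the estimate. Lee (2026) normalizes the weights and uses them as survey weights. That paper proves convergence of the effective sample size ratio, and asymptotic normality of the weighted mean around a limit $\theta_{\EW}$. The proof of its Lemma 2 takes the mean weight to be nonzero. To our knowledge, no earlier work determines when this is so, or how far $\theta_{\EW}$ is from the population prevalence.

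We take up both questions here. The main result, Theorem~\ref{thm:e}, is that with many independent weighting variables of small effect the weights cannot break down until poststratification changes the odds of the outcome by more than a factor of $e$. The constant is sharp. The proof rests on a shape inequality for the logistic-normal density, obtained from the heat equation. The question also matters to analysts who never form a weighted mean, because the sums of the weights over cases and over noncases measure how the model-based estimate responds to misreporting.

Section 2 describes the weights and interprets their sum. Section 3 states the theorems, Section 4 gives numerical examples, and Section 5 discusses the findings and their limits. All proofs are in Appendix A.

\subsection{Target Population and Design}

There are $S$ poststratification cells, with distinct covariate vectors $x_1,\dots,x_S$ that span $\mathbb R^k$ and have first coordinate $1$. Cell $s$ has probability $\pi_s>0$ in the sample and known proportion $q_s>0$ in the population. We write $E$ for expectation under $\pi$, $E_q$ for expectation under $q$, and $r_s=q_s/\pi_s$ for the full poststratification weights. The model space $\cL$ consists of the functions $s\mapsto x_s^\top\gamma$. The model is saturated if $k=S$.

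The binary outcome follows a logistic model. With $\sigma(\xi)=1/(1+e^{-\xi})$, put
\[
\eta_s=x_s^\top\beta,\qquad p_s=\sigma(\eta_s),\qquad v_s=p_s(1-p_s).
\]
The sample prevalence, the population prevalence and their odds ratio are
\[
\bar p=Ep,\qquad \theta=E_qp,\qquad
\Omega=\frac{\theta/(1-\theta)}{\bar p/(1-\bar p)} .
\]

\section{Model-based Weighting Methods}

\subsection{Linear and Logistic Equivalent Weights}

For a vector $\mu$ of cell means, let $\beta(\mu)$ solve the score equation $E[x\{\mu-\sigma(x^\top\beta)\}]=0$. The logistic poststratified estimate is
\[
\Theta(\mu)=E_q\,\sigma\{x^\top\beta(\mu)\},
\]
so that $\Theta(p)=\theta$. The population-limit equivalent weights are
\begin{equation}\label{eq:w}
w_s=x_s^\top\{E(vxx^\top)\}^{-1}E_q(vx).
\end{equation}
Replacing $v$ by $1$ gives the linear weights. These have mean one, and we denote their weighted mean of $p$ by $\theta_{\lin}$.

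We split the mean logistic weight into the parts carried by cases and by noncases:
\[
a=Ew=a_++a_-,\qquad a_+=E(wp),\qquad a_-=E\{w(1-p)\}.
\]
Under i.i.d.\ sampling, Lee's normalized estimator $\hat\theta_{\EW}=\sum_i\hat w_iy_i/\sum_i\hat w_i$ converges to $\theta_{\EW}=a_+/a$ if $a\ne0$. The effective sample size $\mathrm{ESS}_n=(\sum_i\hat w_i)^2/\sum_i\hat w_i^2$ satisfies $\mathrm{ESS}_n/n\to a^2/Ew^2$ (Lee, 2026, Theorem 1).

The same notation describes a finite sample in which every cell is observed and the maximum likelihood estimate exists. Since $\hat w\in\cL$, the score equation gives $\sum_i\hat w_iy_i=\sum_i\hat w_i\hat p_i$. At $(\hat\pi,\hat\beta)$, therefore, $\bar p$ is the sample mean, $\theta$ is the model-based estimate and $\theta_{\EW}$ is $\hat\theta_{\EW}$, whether or not the model is correct.

\subsection{Interpretation of the Sum of the Weights}

Let $P_v$ be the orthogonal projection onto $\cL$ for the inner product $E(vF_1F_2)$, and let $P_1$ be the projection for $E(F_1F_2)$. The following lemma restates \eqref{eq:w} in the two forms that we need.

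\begin{lemma}\label{lem:proj}
The logistic weights are $P_vr$ and the linear weights are $P_1r$. Moreover,
\[
\frac{d}{d\varepsilon}\Theta\{p+\varepsilon(1-p)\}\Big|_{\varepsilon=0}=a_-,
\qquad
\frac{d}{d\varepsilon}\Theta\{(1-\varepsilon)p\}\Big|_{\varepsilon=0}=-a_+ .
\]
\end{lemma}

We call the weights \emph{proper} if $a_+>0$ and $a_->0$. This is equivalent to $a>0$ and $0<\theta_{\EW}<1$, which is the least one can ask of survey weights. It allows individual weights to be negative.

The two perturbations in Lemma~\ref{lem:proj} are false positives and false negatives, occurring at the same rate $\varepsilon$ in every cell. With proper weights, the former raise the model-based estimate and the latter lower it. If $a_-<0$, the estimate falls although the proportion of positive responses rises in every cell.

\section{Asymptotic Properties}

\subsection{The limit of the weighted mean}

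\begin{theorem}\label{thm:rigid}
Fix $\pi$ and $\beta$, with $\eta$ nonconstant. If $e^{\eta}$ and $e^{-\eta}$ belong to $\cL$, then $a=1$ and $\theta_{\EW}=\theta$ for every $q$. Otherwise $a_+\ne\theta a$ for Lebesgue-almost every $q$. In an unsaturated model, the first alternative holds only for a null set of $\beta$.
\end{theorem}

\begin{remark}[Consequences for inference]
When $\theta_{\EW}\neq\theta$, an interval of shrinking length around $\hat\theta_{\EW}$ covers the population prevalence with probability tending to zero. When $a=0$, the delta method gives $n^{-1}\sum_i\hat w_i=O_p(n^{-1/2})$. Then $\mathrm{ESS}_n=O_p(1)$, and $|\hat\theta_{\EW}|\to\infty$ in probability if $a_+\ne0$. The model-based estimator is root-$n$ consistent for $\theta$ in both situations.
\end{remark}

\subsection{Arbitrary tables}

A \emph{basis} is a set $\cB$ of $k$ cells with linearly independent covariate vectors. For a basis $\cB$ and a cell $s$, write $x_s=\sum_{b\in\cB}\lambda_bx_b$. Let $\Lambda$ be the largest value of $\sum_b|\lambda_b|$ over all $\cB$ and $s$.

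\begin{theorem}\label{thm:spread}
In an unsaturated model $\Lambda>1$. Put $\Gamma^*=(\Lambda+1)/(\Lambda-1)$.
\begin{enumerate}
\item[(i)] If $\max r/\min r\le\Gamma^*$, then all weights are positive for every $\beta$.
\item[(ii)] For every $\Gamma>\Gamma^*$ there are $\pi$, $q$ and $\beta$ with $\max r/\min r\le\Gamma$ and $a=0$.
\item[(iii)] For main effects on a complete $J\times J'$ table with $2\le J\le J'$, we have $\Gamma^*=J/(J-1)$. For main effects on the complete table of $d$ binary variables, $\Gamma^*=1+d^{-(1/2+o(1))d}$.
\end{enumerate}
\end{theorem}

Thus the whole sum can vanish at the same degree of imbalance that first permits a single negative weight. The examples in (ii) use very unequal cell probabilities and large coefficients. We next show that breakdown also occurs in regular settings, where it is governed by the odds ratio $\Omega$.

\subsection{Rare outcomes}

From now on, the cells cross-classify $d\ge2$ categorical variables $X^{(1)},\dots,X^{(d)}$ that are independent under both $\pi$ and $q$, and $\cL$ is the main-effects space. We can write
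\[
\eta=\alpha+B,\quad B=\sum_{j=1}^db_j,\qquad
r=\prod_{j=1}^d(1+u_j),\quad U=\sum_{j=1}^du_j,
\]
where $b_j$ and $u_j$ are functions of $X^{(j)}$ with $Eb_j=Eu_j=0$. The linear weights are $1+U$.

\begin{theorem}\label{thm:rare}
Let $R_j=E_qe^{b_j}/Ee^{b_j}$ and $R=\prod_jR_j$. As $\alpha\to-\infty$ with everything else fixed,
\begin{equation}\label{eq:rare}
\Omega\to R,\qquad \frac{a_+}{\theta}\to1,\qquad
a\to R\Big\{1-\sum_{j=1}^d\Big(1-\frac1{R_j}\Big)\Big\}.
\end{equation}
The last limit is positive if $R<\{d/(d-1)\}^d$, and is zero if every $R_j$ equals $d/(d-1)$. For false positives at rate $\varepsilon=z\bar p$, with $z\ge0$ fixed,
\begin{equation}\label{eq:fp}
\frac{\Theta\{p+\varepsilon(1-p)\}}{\bar p}\to(1+z)\prod_{j=1}^d\frac{R_j+z}{1+z}.
\end{equation}
\end{theorem}

\begin{remark}[Attributable fractions]
The quantity $1-1/R_j$ is the fraction of population cases that would disappear if variable $j$ had its sample distribution. It is well known that such fractions can add to more than one (Rowe et al., 2004). The limiting weights sum to zero exactly when the fractions add to one.
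\end{remark}

\subsection{Many weighting variables}

The constants $\{d/(d-1)\}^d$ decrease to $e$. To treat every prevalence, we consider a sequence of tables as above with $d\to\infty$. The functions $b_j,u_j$ and the intercept $\alpha_d$ may depend on $d$. We assume
\begin{equation}\label{eq:C}
\begin{gathered}
\epsilon_d=\max_j(\|b_j\|_\infty+\|u_j\|_\infty)\to0,\qquad \alpha_d\to\alpha,\\
EB^2\to t>0,\qquad E(UB)\to\Delta,\qquad EU^2\to\tau,
\end{gathered}
\end{equation}
with finite limits. Here $t$ is the variance of the linear predictor, and $\Delta$ is the shift in its mean from sample to population. With $Z$ standard normal, define
\[
G(\xi)=E\sigma(\xi+\sqrt t\,Z),\qquad g=G',\qquad f=-g'/g,\qquad h=f',\qquad m=1-th .
\]
Thus $g$ is the density of the sum of independent logistic and normal variables.

\begin{lemma}\label{lem:shape}
For $t>0$, the functions $g$, $h$ and $m$ are even and positive. On $[0,\infty)$, the functions $m$ and $h/g$ are nondecreasing and $gm$ is nonincreasing. As $\xi\to\infty$, $f(\xi)\to1$ and $m(\xi)\to1$.
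\end{lemma}

The limiting weights involve the two constants
\[
\rho=\frac{g(\alpha+\Delta)}{g(\alpha)},\qquad
D=\int_\alpha^{\alpha+\Delta}\frac{m(\xi)}{m(\alpha)}\,d\xi .
\]

\begin{theorem}\label{thm:limit}
Under \eqref{eq:C}, $E(w-w^*)^2\to0$, where
\[
w^*=\rho\Big\{1+f(\alpha)D+U+\frac{D-\Delta}{t}B\Big\}.
\]
Furthermore $\bar p\to G(\alpha)$, $\theta\to G(\alpha+\Delta)$, $\theta_{\lin}\to G(\alpha)+g(\alpha)\Delta$, and
\begin{equation}\label{eq:lim}
\boxed{\;a\to\rho\{1+f(\alpha)D\},\qquad a_+-\bar p\,a\to\rho\,g(\alpha)D.\;}
\end{equation}
The effective sample size ratio satisfies
\[
\frac{a^2}{Ew^2}\to\frac{\{1+f(\alpha)D\}^2}{\{1+f(\alpha)D\}^2+\tau+(D^2-\Delta^2)/t}.
\]
\end{theorem}

\subsection{The odds-ratio threshold}

In the next theorem $a$, $a_\pm$, $\bar p$, $\theta$, $\theta_{\lin}$, $\theta_{\EW}$ and $\Omega$ denote the limits under \eqref{eq:C}. They depend only on $(\alpha,t,\Delta)$. Every such triple arises: take $X^{(j)}$ uniform on $\{-1,1\}$, $b_j=\sqrt{t/d}\,X^{(j)}$ and $u_j=\Delta X^{(j)}/\sqrt{td}$.

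\begin{theorem}\label{thm:e}
For every $t>0$ the following statements hold.
\begin{enumerate}
\item[(i)] If $1/e\le\Omega\le e$, then $a_+>0$ and $a_->0$. Hence the weights are proper for all large $d$.
\item[(ii)] As $\alpha\to-\infty$ with $\Delta$ fixed,
\[
\Omega\to e^\Delta,\qquad a\to e^\Delta(1-\Delta),\qquad a_+/\theta\to1 .
\]
For every $C>e$, both $a=0$ and $a<0$ occur with $1<\Omega<C$.
\item[(iii)] For each $\alpha\ne0$ there is exactly one $\Delta$ with $a=0$, and $a_+\ne0$ there.
\item[(iv)] If $\theta\ne\bar p$, then $a_+<\theta$ and $a_-<1-\theta$. In particular $a<1$.
\item[(v)] If $\bar p<\theta\le1/2$ and $a>0$, then $\theta_{\lin}<\theta<\theta_{\EW}$.
\end{enumerate}
\end{theorem}

\begin{remark}[The role of small effects]\label{rem:large}
Independence alone gives no threshold in terms of $\Omega$. Take two variables with values in $\{0,1\}$ and $\eta=T(-3+4X^{(1)}+X^{(2)})$. As $T\to\infty$, the cell $(0,0)$ has by far the smallest $v$, so $w$ tends to the additive function that agrees with $r$ on the other three cells. This gives $a\to1-u_1(1)u_2(1)$. The outcome tends to $X^{(1)}$, so $\Omega$ is close to one if $X^{(1)}$ is balanced in the sample and $u_1(1)$ is small. Choosing $u_2(1)>1/u_1(1)>0$ makes the limit of $a$ negative.
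\end{remark}

\section{Results}

The figures in this section are evaluations of exact formulas and involve no simulation.

\subsection{A Two-by-Two Table}

Two independent binary risk factors each have frequency $1/4$ in the sample. The odds of the outcome are $1/81$, $1/9$ and $1$ for respondents with no, one and two risk factors, so the main-effects model is correct. Table~\ref{tab:two} varies the common population frequency of the factors. The weights sum to zero at frequency $0.673$, where the population prevalence is $0.272$. The bias is substantial well before that point.

\begin{table}[ht]
\centering
\caption{Large-sample limits under a correctly specified logistic model}
\label{tab:two}
\begin{tabular}{crrrr}
\toprule
Population frequency & $\theta$ & $\theta_{\lin}$ & $\theta_{\EW}$ & $a$\\
\midrule
0.25 & 0.076 & 0.076 & 0.076 & 1.000\\
0.40 & 0.132 & 0.125 & 0.150 & 0.874\\
0.50 & 0.178 & 0.159 & 0.267 & 0.651\\
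0.60 & 0.230 & 0.192 & 0.701 & 0.316\\
0.65 & 0.258 & 0.208 & 2.318 & 0.107\\
0.75 & 0.320 & 0.241 & $-0.764$ & $-0.396$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Rare Outcomes and False Positives}

In the limit of Theorem~\ref{thm:e}(ii),
\begin{equation}\label{eq:law}
\boxed{\;a=\Omega(1-\log\Omega),\qquad \frac{\theta_{\EW}}{\theta}=\frac1a,\qquad
\frac wa=1+\frac{U}{1-\log\Omega}.\;}
\end{equation}
The weighted mean is too large by $12\%$ at $\Omega=1.5$, by $63\%$ at $\Omega=2$, and by a factor of $4.8$ at $\Omega=2.5$.

The last formula in \eqref{eq:law} says that the normalized logistic weights are the linear weights with their adjustment rescaled. For $\Omega<1$ they have the larger effective sample size, but only because they remove just the fraction $1/(1-\log\Omega)$ of the imbalance in the weighting variables.

For the effect of misreporting, take $d=3$ and $R_1=R_2=R_3=2$ in Theorem~\ref{thm:rare}. False positives at rate $\bar p$ double the number of positive responses. They raise the population frequency of a positive response from $8\bar p$ to $9\bar p$. By \eqref{eq:fp}, the logistic poststratified estimate falls from $8\bar p$ to $6.75\bar p$.

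\section{Discussion}

\subsection{Key Findings}

Normalizing logistic equivalent weights produces an estimator whose target generally differs from the population prevalence and need not be a probability. With many independent variables of small effect, an odds ratio between $1/e$ and $e$ guarantees that the target is a probability. This odds ratio can be estimated from the raw and poststratified prevalences. The guarantee does not imply small bias, as \eqref{eq:law} shows.

The results also bear on the practice of standardizing a prevalence first and correcting for test error afterwards (Rogan and Gladen, 1978; Rosin et al., 2023). That correction assumes that false positives raise the estimate at rate $1-\theta$ and that false negatives lower it at rate $\theta$. If the true outcome follows the logistic model and the same model is fitted to the test results, the actual rates are $a_-$ and $a_+$. In the setting of Theorem~\ref{thm:e}(iv), both are strictly smaller than assumed.

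\subsection{Limitations}

Theorems~\ref{thm:rare}--\ref{thm:e} assume independent weighting variables and main effects. They let the sample size grow first, and they give no rate of convergence in $d$. Remark~\ref{rem:large} shows that some restriction on the effects or on the prevalence is necessary. We treat unpenalized maximum likelihood, and do not cover weights that have been truncated or raked. Nothing here affects the use of the raw weights as derivatives, for example in variance estimation.

\subsection{Future Research}

It would be useful to know which forms of dependence among the weighting variables preserve the constant $e$. Another question is how the threshold changes under the partial pooling used in multilevel models.

\appendix
\section{Proofs}

We repeatedly use the H\'ajek (1968) projection formula: under a product measure, the projection of $F$ onto the additive functions is $EF+\sum_j\{E(F\mid X^{(j)})-EF\}$.

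\subsection{Proof of Lemma~\ref{lem:proj}}

\begin{proof}
Since $E_q(vx)=E(vxr)$, formula \eqref{eq:w} is the weighted least squares fit of $r$ on $x$. The same holds with $v$ replaced by $1$. Implicit differentiation of the score equation at $\mu=p$ gives $d\beta=\{E(vxx^\top)\}^{-1}E(x\,d\mu)$. Hence $d\Theta=E_q(vx)^\top d\beta=E(w\,d\mu)$. Take $d\mu=1-p$ and $d\mu=-p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

\begin{proof}
Self-adjointness of $P_v$ gives $E(wF)=E_q\{vP_v(F/v)\}$ for every $F$. Thus $a=q^\top A$ and $a_+=q^\top A_+$, where the vectors $A=vP_v(1/v)$ and $A_+=vP_v(p/v)$ do not depend on $q$. We have
\begin{equation}\label{eq:pv}
p/v=1+e^\eta,\qquad (1-p)/v=1+e^{-\eta}.
\end{equation}
Therefore $e^{\pm\eta}\in\cL$ if and only if $A=\mathbf 1$ and $A_+=p$. This proves the first assertion.

Suppose that $a_+=\theta a$ on a subset of the simplex of positive measure. Then
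\[
(q^\top A_+)(q^\top\mathbf 1)=(q^\top p)(q^\top A)
\]
as homogeneous polynomials in $q$. The linear form $q^\top\mathbf 1$ does not divide $q^\top p$, because $p$ is nonconstant. So $A=c\mathbf 1$ and $A_+=cp$ for some constant $c$. At $q=\pi$ we have $w=1$, whence $c=1$ and $e^{\pm\eta}\in\cL$.

Finally, if $k<S$, choose a nonzero vector $(c_s)$ with $\sum_sc_sx_s=0$. If $e^\eta\in\cL$, then $\sum_sc_s\exp(x_s^\top\beta)=0$. Exponentials with distinct exponents are linearly independent, so this analytic function of $\beta$ is not identically zero. Its zero set is null.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}

\begin{proof}
The intercept forces $\sum_b\lambda_b=1$. A minimal linear dependence among the distinct $x_s$ involves at least three cells, so two of its coefficients have the same sign. Solve for one of these two cells, and extend the remaining cells of the dependence to a basis. This produces a negative $\lambda_b$, so $\Lambda>1$.

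Let $r^{\cB}\in\cL$ agree with $r$ on the basis $\cB$. Jacobi's formula for weighted least squares (see Ben-Tal and Teboulle, 1990) states that $P_vr$ is the average of the $r^{\cB}$ with weights proportional to $\det(x_b:b\in\cB)^2\prod_{b\in\cB}\pi_bv_b$. It remains valid if some $\pi_s$ vanish, provided the support of $\pi$ contains a basis.

(i) The negative $\lambda_b$ have total absolute value at most $(\Lambda-1)/2$. Hence
\[
r^{\cB}_s=\sum_b\lambda_br_b\ge\frac{\Lambda+1}2\min r-\frac{\Lambda-1}2\max r\ge0 .
\]
A basis that contains $s$ gives $r_s^{\cB}=r_s>0$. Thus $w_s>0$.

(ii) Let $\cB$ and $s$ attain $\Lambda$, so that $s\notin\cB$. Put $\tilde r_b=\Gamma$ at the cells of $\cB$ with $\lambda_b<0$, and $\tilde r=1$ at all other cells. Then $\tilde r^{\cB}_s<0$. Choose $\pi$ with support $\cB\cup\{s\}$ and with $\pi_s$ so close to one that $E\tilde r^{\cB}<0$.

Let $\ell\in\cL$ satisfy $\ell_b=1\{\lambda_b>0\}$ on $\cB$. Then $\ell_s=(\Lambda+1)/2>1$. With $\eta=T\ell$ and $T\to\infty$, we have $v_s/v_b\to0$ for every $b\in\cB$. Jacobi's formula gives $P_v\tilde r\to\tilde r^{\cB}$, so $E(P_v\tilde r)<0$ for some finite $T$. By continuity this remains true after $\pi$ is perturbed to be positive on all cells.

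For $q\propto\pi\tilde r$ we now have $a<0$. The mean weight is affine in $q$ and equals one at $q=\pi$, so it vanishes somewhere on the segment between these two populations. On that segment $\max r/\min r\le\Gamma$.

(iii) Regard the cells of a two-way table as edges of the complete bipartite graph on its rows and columns. The bases are the spanning trees. The coefficients $\lambda_b$ alternate between $1$ and $-1$ along the tree path joining the endpoints of $s$, and vanish elsewhere. The longest possible path from a row to a column has $2J-1$ edges, so $\Lambda=2J-1$.

For binary variables, let $\chi(d)$ be the largest absolute entry in the inverse of a nonsingular $d\times d$ matrix of zeros and ones. Alon and V\~u (1997) prove that $\chi(d)=d^{(1/2+o(1))d}$. Code the cells as $(1,z)$ with $z\in\{0,1\}^d$. Inverting the basis matrix gives $\Lambda\le(d+1)^2\chi(d+1)$. Conversely, take as a basis $z=0$ together with the rows of an extremal matrix, and expand the cells at which $z$ is a unit vector. This gives $\Lambda\ge\chi(d)$. Finally, $\Gamma^*-1=2/(\Lambda-1)$.
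\end{proof}

\subsection{Proof of Theorem~\ref{thm:rare}}

\begin{proof}
Let $\nu\propto\pi e^B$. This is a product probability measure, and $E_\nu(1+u_j)=R_j$. Both $e^{-\alpha}p$ and $e^{-\alpha}v$ tend to $e^B$. Hence $\theta/\bar p\to R$ and $\Omega\to R$. Also, $w$ tends to the additive projection of $r$ under $\nu$, which is
\[
w_\infty=R\Big\{1+\sum_j\Big(\frac{1+u_j}{R_j}-1\Big)\Big\}.
\]
Thus $a\to Ew_\infty$ and $a_+/\bar p\to E_\nu w_\infty=R$, proving \eqref{eq:rare}. The sign statement follows from $\sum_j1/R_j\ge dR^{-1/d}$, which is an equality when the $R_j$ are equal.

For \eqref{eq:fp}, write the refitted linear predictor as $\alpha+\ell$ and divide the score equation by $e^\alpha$. The result extends smoothly to $e^\alpha=0$, where it reads
\[
E(xe^\ell)=E\{x(e^B+zEe^B)\}.
\]
This says that the measures $\pi e^\ell$ and $(Ee^B)(\nu+z\pi)$ have the same one-way margins. If $\nu^{(j)}$ and $\pi^{(j)}$ are the margins of $\nu$ and $\pi$, a solution with $\ell\in\cL$ is
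\[
\pi e^\ell=(1+z)(Ee^B)\bigotimes_j\frac{\nu^{(j)}+z\pi^{(j)}}{1+z}.
\]
The Jacobian $E(xx^\top e^\ell)$ is nonsingular, and a solution of the score equation is unique by strict concavity. By the implicit function theorem, the refitted $\ell$ converges to this solution. The left side of \eqref{eq:fp} therefore tends to $E(re^\ell)/Ee^B$, which equals the right side.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shape}}

Propagating a shape property along the heat flow is a classical method; see Ellis et al.\ (1976) for the GHS inequality and Kim and Milman (2012) for log-concavity. The lower bound in \eqref{eq:key} is an inequality of GHS type. The upper bound is the additional fact that we need.

\begin{proof}
Evenness follows from that of $\sigma'$. Consider the probability density in $\eta$ proportional to $\sigma'(\eta)\exp\{-(\eta-\xi)^2/(2t)\}$. Differentiating $g$ under the integral gives Tweedie's formulas for its mean and variance (see Efron, 2011):
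\begin{equation}\label{eq:tweedie}
M(\xi)=\xi-tf(\xi),\qquad tM'(\xi)=t\,m(\xi).
\end{equation}
Hence $m>0$. Since $\sigma''(\eta)=-\tanh(\eta/2)\sigma'(\eta)$, the mean of $\tanh(\eta/2)$ under this density is $f(\xi)$. Differentiating again gives $th=\operatorname{Cov}\{\eta,\tanh(\eta/2)\}>0$. Thus $h>0$, $m<1$, and $f>0$ on $(0,\infty)$.

Put $z=\{\log(m/h)\}'=-h'/(hm)$, so that
\begin{equation}\label{eq:logder}
h'/h=-mz,\qquad m'/m=(1-m)z .
\end{equation}
We claim that
\begin{equation}\label{eq:key}
0\le z\le f\qquad\text{on }[0,\infty).
\end{equation}
The three monotonicity statements follow from this claim, since
\[
(\log m)'=(1-m)z,\qquad \{\log(h/g)\}'=f-mz,\qquad \{\log(gm)\}'=(1-m)z-f .
\]

To prove \eqref{eq:key}, let $t$ vary. The heat equation $\partial_tg=g''/2$ gives
\[
\partial_tf=\tfrac12f''-fh,\qquad
\partial_th=\tfrac12h''-fh'-h^2,\qquad
\partial_tm=\tfrac12m''-fm'-hm .
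\]
By \eqref{eq:logder}, $\partial_t\log(m/h)=\tfrac12z'+\tfrac12(1-2m)z^2-fz$. Differentiating in $\xi$,
\begin{equation}\label{eq:pde}
\partial_tz=\tfrac12z''+\{(1-2m)z-f\}z'-m(1-m)z^3-hz .
\end{equation}

We next check the boundary values on $0\le t\le T$, $0\le\xi\le\infty$. At $t=0$ we have $h=2g$ and $m=1$, so $z=f=\tanh(\xi/2)$. At $\xi=0$ we have $z=f=0$. Near $\xi=\infty$, put $y=e^{-\xi}$ and write
\[
g=y\,\Psi(t,y),\qquad \Psi(t,y)=E\frac{e^{-\sqrt tZ}}{(1+ye^{-\sqrt tZ})^2}.
\]
By dominated convergence, $\Psi$ and all its $y$-derivatives are continuous on $[0,T]\times[0,1]$, with $\Psi>0$ and $\Psi_y<0$. Hence $f=1+y\Psi_y/\Psi$ and $h=y\,\Phi(t,y)$, where $\Phi$ and $\Phi_y$ are continuous and $\Phi(t,0)=-\Psi_y(t,0)/\Psi(t,0)>0$. It follows that $h'/h=-1-y\Phi_y/\Phi$. So $f$, $m$ and $z$ tend to one as $\xi\to\infty$, uniformly in $t\le T$.

Thus $z$ and $W=f-z$ are continuous on the compact set $[0,T]\times[0,\infty]$. Both are nonnegative where $t=0$, $\xi=0$ or $\xi=\infty$. At a negative minimum of either function, its first $\xi$-derivative vanishes, its second is nonnegative, and its $t$-derivative is nonpositive. At a negative minimum of $z$, however, \eqref{eq:pde} gives
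\[
\partial_tz=\tfrac12z''-m(1-m)z^3-hz>0 .
\]
At a negative minimum of $W$ we have $z>f>0$ and $z'=h$, so
\[
\partial_tW=\tfrac12W''+2mhz+m(1-m)z^3>0 .
\]
Both are contradictions, and \eqref{eq:key} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

Step 2 reduces a Gaussian regression to its linear predictor, in the manner of Li and Duan (1989). The remaining steps transfer that calculation to categorical tables. Norms are in $L^2(\pi)$.

\begin{proof}
\emph{Step 1: Gaussian limit.}
If $|\lambda|\epsilon_d\le1$, then $Ee^{\lambda B}\le\exp(\lambda^2EB^2)$, and similarly for $U$. By Lindeberg's theorem, $(B,U)$ converges in law to a centered normal pair with variances $t,\tau$ and covariance $\Delta$. Expectations of continuous functions of $(B,U)$ with at most exponential growth therefore converge.

The sum $\sum_ju_j^2$ has variance at most $\epsilon_d^2EU^2$, so it tends to $\tau$ in probability. Thus $\log r=U-\tau/2+o_p(1)$. Since $0<r\le e^U$, we get $\|r-e^{U-\tau/2}\|\to0$. Consequently
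\[
\|v(r-w^*)-F(B,U)\|\to0,\qquad F(B,U)=\sigma'(\alpha+B)(e^{U-\tau/2}-w^*),
\]
where the function $F$ does not depend on $d$.

\emph{Step 2: orthogonality in the limit.}
In this step $(B,U)$ has the limiting normal law. Put $\eta=\alpha+B$ and $V=U-\Delta B/t$. Then $V$ is independent of $\eta$ and has variance $\omega=\tau-\Delta^2/t$. Tilting by $e^{U-\tau/2}$ shifts the mean of $\eta$ by $\Delta$ and that of $V$ by $\omega$. With $M$ as in \eqref{eq:tweedie},
\[
w^*=\rho\,[\,1+D\{\eta-M(\alpha)\}/t+V\,].
\]
Use \eqref{eq:tweedie} and $M(\alpha+\Delta)-M(\alpha)=Dm(\alpha)$. The inner products of $\sigma'(\eta)e^{U-\tau/2}$ with $1$, $\eta-M(\alpha)$ and $V$ are
\[
g(\alpha+\Delta),\qquad g(\alpha+\Delta)Dm(\alpha),\qquad g(\alpha+\Delta)\,\omega .
\]
The inner products of $\sigma'(\eta)w^*$ with these three variables are the same. So $F$ is orthogonal to $1$, $B$ and $U$ under the limiting law.

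\emph{Step 3: orthogonality to all main effects.}
Let $\Psi$ be smooth with compact support in $\mathbb R^2$. The function $y\mapsto E\Psi\{(B-b_j,U-u_j)+y\}$ has gradient $E\nabla\Psi(B,U)+O(\epsilon_d)$, uniformly in $j$ and in $|y|\le\epsilon_d$. Hence
\[
E(\Psi\mid X^{(j)})-E\Psi=(b_j,u_j)\,E\nabla\Psi+\delta_j,
\]
where the $\delta_j$ are independent and centered, with $\|\delta_j\|=O(\epsilon_d)(\|b_j\|+\|u_j\|)$. Summing over $j$ shows that $\|P_1\Psi-\ell_\Psi(B,U)\|\to0$ for a fixed affine function $\ell_\Psi$. By Steps 1 and 2, $E(F\ell_\Psi)\to0$. Therefore
\[
\|P_1F\|^2=E\{F\,P_1(F-\Psi)\}+E(F\,P_1\Psi)\le\|F\|\,\|F-\Psi\|+o(1).
\]
The norms on the right converge to their Gaussian counterparts, and $\Psi$ can be chosen to make the second of these arbitrarily small. Thus $\|P_1\{v(r-w^*)\}\|\to0$.

\emph{Step 4: inversion.}
For a centered additive function $\ell$, expanding the product and using independence gives
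\[
E(\ell^2B^2)\le(\epsilon_d^2+3EB^2)\,E\ell^2 .
\]
So there is a constant $K$ such that $E(\ell^2B^2)\le K\,E\ell^2$ for all $\ell\in\cL$ and all large $d$. It follows that $E(\ell^2;B^2\le2K)\ge E\ell^2/2$. Since $v$ is bounded below on this event, $E(v\ell^2)\ge c_0\|\ell\|^2$ with $c_0>0$ independent of $d$. Taking $\ell=w-w^*$ and using $w=P_vr$,
\[
c_0\|\ell\|^2\le E\{v(r-w^*)\ell\}\le\|P_1\{v(r-w^*)\}\|\,\|\ell\| .
\]
Hence $\|w-w^*\|\to0$.

The remaining limits can now be computed under the normal law of Step 2. There $w^*$ has mean $\rho\{1+f(\alpha)D\}$ and variance $\rho^2(D^2/t+\omega)$. Also $E\{V\sigma(\eta)\}=0$, and $E\{B\sigma(\eta)\}=tg(\alpha)$ by integration by parts. These identities give the stated formulas.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:e}}

\begin{proof}
In this proof we write $p$ for $\bar p=G(\alpha)$, and $x$ is a point of $(0,1)$. We use the isoperimetric function $I=g\circ G^{-1}$ (see Bobkov, 1996), together with $\mu=m\circ G^{-1}$. The function $I$ is symmetric about $1/2$ and vanishes at $0$ and $1$. Its derivatives are $I'=-f\circ G^{-1}$ and $I''=-\kappa$, where $\kappa=(h/g)\circ G^{-1}$.

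By Lemma~\ref{lem:shape}, $I$ is strictly concave, $\kappa$ is nondecreasing in $|x-\frac12|$, and
\begin{align}
\frac{I(p)}{I(x)}\le\frac{\mu(x)}{\mu(p)}\le1
&\qquad\text{if }|x-\tfrac12|\le|p-\tfrac12|,\label{eq:in}\\
\frac{\mu(x)}{\mu(p)}\le\frac{I(p)}{I(x)}
&\qquad\text{if }|x-\tfrac12|\ge|p-\tfrac12|.\label{eq:out}
\end{align}
Changing variables in $D$ and rearranging \eqref{eq:lim} give
\begin{gather*}
D=\int_p^\theta\frac{\mu(x)}{\mu(p)}\frac{dx}{I(x)},\qquad
a_+=\rho p\Big[1+D\Big\{\frac{I(p)}p-I'(p)\Big\}\Big],\\
a_-=\rho(1-p)(1-cD),\qquad c=I'(p)+\frac{I(p)}{1-p}.
\end{gather*}
Strict concavity makes both $I(p)/p-I'(p)$ and $c$ positive.

\medskip\noindent\emph{Part (i).}
Replacing the outcome by its complement exchanges $a_+$ with $a_-$ and $\Omega$ with $1/\Omega$. The case $\Omega=1$ has $D=0$. We may therefore assume $1<\Omega\le e$. Then $D>0$ and $a_+>0$, and it remains to show that $cD<1$.

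\smallskip\emph{Case 1: $p\ge1/2$.}
For $x>p$, Taylor's formula reads
\[
I(x)=I(p)+I'(p)(x-p)-(x-p)^2\int_0^1(1-y)\,\kappa\{p+y(x-p)\}\,dy .
\]
The integral is nondecreasing in $x$. So on $[p,1]$ the function $I$ lies above the parabola that is tangent to it at $p$ and vanishes at $1$:
\[
I(x)\ge I(p)(1-u)(1+\gamma u),\qquad u=\frac{x-p}{1-p},\qquad \gamma=\frac{c(1-p)}{I(p)}\in(0,1].
\]
Since $(1-p)/(1-\theta)\le\Omega\le e$, we have $u\le1-1/e<0.64$ for $x\le\theta$. The ratio $\gamma/(1+\gamma u)^2$ is increasing in $\gamma\le1$. By \eqref{eq:out},
\[
cD\le\int_0^{0.64}\frac{du}{(1-u^2)^2}
=\Big[\frac{u}{2(1-u^2)}+\frac14\log\frac{1+u}{1-u}\Big]_0^{0.64}<0.93 .
\]

\smallskip\emph{Preparation for $p<1/2$.}
Let $\lambda x(z-x)$ be the parabola through the origin that is tangent to $I$ at $p$. Then
\[
\lambda p^2=I(p)-pI'(p)=\int_0^px\kappa(x)\,dx\ge\kappa(p)p^2/2 .
\]
Hence $\kappa\le2\lambda$ on $[p,1-p]$, and
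\begin{equation}\label{eq:par}
I(x)\ge\lambda x(z-x)\qquad\text{on }[p,1-p].
\end{equation}
Taking $x=1-p$ and using $I(1-p)=I(p)$ gives $z\le1$. Also $z>2p$, because $I'(p)>0$. Put $H(x)=I(x)/\{x(1-x)\}$. Then $H(p)=\lambda(z-p)/(1-p)\le\lambda$, and substitution in the definition of $c$ gives
\begin{equation}\label{eq:c}
c=H(p)-\lambda p\le(1-p)H(p)=I(p)/p .
\end{equation}

\smallskip\emph{Case 2: $p<1/2$ and $\theta\le1-p$.}
Parametrize $x\in[p,\theta]$ by the odds ratio $y=x(1-p)/\{p(1-x)\}\in[1,\Omega]$. Then $dx/I(x)=dy/\{yH(x)\}$. Put $\zeta=1+c/(2\lambda p)>1$. By \eqref{eq:par} and \eqref{eq:c},
\[
H(x)\ge\lambda\frac{z-x}{1-x}=H(p)-\lambda p\,\frac{1-z}{1-p}\,(y-1)\ge\lambda p\,(2\zeta-y).
\]
The function $yH(x)$ is proportional to $I(x)/(1-x)^2$, which is increasing by concavity of $I$. Therefore $yH(x)\ge\lambda p\,J_\zeta(y)$, where
\[
J_\zeta(y)=\begin{cases}y(2\zeta-y),&y\le\zeta,\\ \zeta^2,&y\ge\zeta.\end{cases}
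\]
By \eqref{eq:in},
\[
cD\le N(\zeta):=\int_1^e\frac{2(\zeta-1)}{J_\zeta(y)}\,dy .
\]
For each fixed $y$ the integrand is nondecreasing in $\zeta\in(1,2]$. It therefore suffices to treat $\zeta\ge2$. In that range, $J_\zeta(y)\ge y(2\zeta-y)>0$ gives
\[
N(\zeta)\le\frac{\zeta-1}{\zeta}\Big(1+\log\frac{2\zeta-1}{2\zeta-e}\Big).
\]
We have $(2\zeta-1)(2\zeta-e)>4(\zeta-1)^2-1\ge3(\zeta-1)^2$. The logarithmic mean of two positive numbers is at least their geometric mean, and $e-1<\sqrt3$. Hence
\[
\log\frac{2\zeta-1}{2\zeta-e}\le\frac{e-1}{\sqrt{(2\zeta-1)(2\zeta-e)}}<\frac1{\zeta-1},
\]
and so $N(\zeta)<1$.

\smallskip\emph{Case 3: $p<1/2$ and $\theta>1-p$.}
Here $\{(1-p)/p\}^2<\Omega<4$, so $p>1/3$. On $[p,1-p]$ the integrand of $D$ is at most $1/I(p)$, by \eqref{eq:in}. On $[1-p,\theta]$, concavity gives $I(x)\ge I(p)(1-x)/p$. By \eqref{eq:out}, the integrand there is at most $p^2/\{I(p)(1-x)^2\}$. Using \eqref{eq:c} and $1/(1-\theta)\le1+ep/(1-p)$,
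\[
cD\le\frac{1-2p}{p}+p\Big(\frac1{1-\theta}-\frac1p\Big)\le\frac1p-3+p+\frac{ep^2}{1-p}.
\]
The last expression is convex in $p$. It equals $(2+e)/6<1$ at $p=1/3$ and $(e-1)/2<1$ at $p=1/2$. This completes the proof of (i).

\medskip\noindent\emph{Part (ii).}
By Lemma~\ref{lem:shape}, $f\to-1$ and $m\to1$ at $-\infty$. Hence $D\to\Delta$ and $\rho\to e^\Delta$. L'H\^opital's rule gives $g/G\to1$, so $\theta/p\to e^\Delta$. The three limits now follow from \eqref{eq:lim}. If $1<\Delta<\log C$ and $\alpha$ is sufficiently negative, then $a<0$ and $1<\Omega<C$. Since $a=1$ at $\Delta=0$, some smaller positive $\Delta$ gives $a=0$, with a smaller $\Omega$.

\medskip\noindent\emph{Part (iii).}
Since $m\ge m(0)>0$, the map $\Delta\mapsto D$ is an increasing bijection of $\mathbb R$. For $\alpha\neq0$ we have $f(\alpha)\ne0$, so $a=0$ exactly when $D=-1/f(\alpha)$. At that point $a_+=\rho g(\alpha)D\ne0$.

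\medskip\noindent\emph{Part (iv).}
Work under the normal law of Step 2 in the preceding proof, and put
\[
\phi(\eta)=E(e^{U-\tau/2}-w^*\mid\eta).
\]
This is an exponential minus an affine function, and it is strictly convex because $\Delta\ne0$. By Step 2, $E\{\sigma'(\eta)\phi(\eta)\ell(\eta)\}=0$ for every affine $\ell$. If $\phi$ had fewer than two sign changes, some nonzero affine $\ell$ would have $\phi\ell\ge0$ everywhere, which is impossible. So $\phi$ has two zeros and the sign pattern $+,-,+$.

A strictly convex function $\psi$, minus its chord through these two zeros, has the same sign pattern. Therefore $E\{\sigma'(\eta)\phi(\eta)\psi(\eta)\}>0$. By \eqref{eq:pv}, this expectation equals $\theta-a_+$ for $\psi=1+e^\eta$, and $1-\theta-a_-$ for $\psi=1+e^{-\eta}$.

\medskip\noindent\emph{Part (v).}
The function $G$ is strictly convex on $(-\infty,0]$, so $\theta_{\lin}<\theta$. Put $\delta=\theta-p$. By the lower bound in \eqref{eq:in} and the strict concavity of $I$,
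\[
D\ge\int_p^\theta\frac{I(p)}{I(x)^2}\,dx>\int_0^\delta\frac{I(p)\,dy}{\{I(p)+I'(p)y\}^2}=\frac{\delta}{I(p)+I'(p)\delta}.
\]
By \eqref{eq:lim}, $a_+-\theta a=\rho\,[D\{I(p)+I'(p)\delta\}-\delta]>0$. Dividing by $a>0$ gives $\theta_{\EW}>\theta$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alon, N. and V\~u, V.~H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79, 133--160.
\item Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139, 165--170.
\item Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24, 35--48.
\item Chattopadhyay, A. and Zubizarreta, J.~R. (2023). On the implied weights of linear regression for causal inference. \emph{Biometrika} 110, 615--629.
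\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 1602--1614.
\item Ellis, R.~S., Monroe, J.~L. and Newman, C.~M. (1976). The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Comm. Math. Phys.} 46, 167--182.
\item Firth, D. and Bennett, K.~E. (1998). Robust models in probability sampling. \emph{J. Roy. Statist. Soc. Ser. B} 60, 3--21.
\item Gelman, A. (2007). Struggles with survey weighting and regression modeling. \emph{Statist. Sci.} 22, 153--164.
\item Giordano, R., Cima, A., Murray, J., Hartman, E. and Feller, A. (2026). Locally equivalent weights for multilevel regression and poststratification. arXiv:2606.04250.
\item H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. \emph{Ann. Math. Statist.} 39, 325--346.
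\item Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 827--862.
\item Knaus, M.~C. (2024). Treatment effect estimators as weighted outcomes. arXiv:2411.11559.
\item Lee, S. (2026). Logistic regression equivalent weights for survey inference: construction and asymptotic properties. arXiv:2608.22732.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17, 1009--1052.
\item Rogan, W.~J. and Gladen, B. (1978). Estimating prevalence from the results of a screening test. \emph{Amer. J. Epidemiol.} 107, 71--76.
\item Rosin, S.~P., Shook-Sa, B.~E., Cole, S.~R. and Hudgens, M.~G. (2023). Estimating SARS-CoV-2 seroprevalence. \emph{J. Roy. Statist. Soc. Ser. A} 186. arXiv:2111.02910.
\item Rowe, A.~K., Powell, K.~E. and Flanders, W.~D. (2004). Why population attributable fractions can sum to more than one. \emph{Amer. J. Prev. Med.} 26, 243--249.
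\end{list}

\end{document}
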